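# A multilevel subsampled regularization method for finite-sum minimization, with near-optimal $\mathcal O(\epsilon^{-1})$ complexity for linear predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a subsampled regularization method for nonconvex finite sums with Lipschitz Hessians. Its oracle complexity reflects how far each component is from a function of one linear form. For regularized losses of linear predictors, it finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-1})$ calls instead of $\mathcal O(\epsilon^{-3/2})$, in any dimension. The dependence on a curvature tolerance $\epsilon_H$ falls from $\epsilon_H^{-3}$ to $\epsilon_H^{-1/2}$. Lower bounds for deterministic and randomized methods show that the new exponent of $\epsilon$ is optimal. The bounds count oracle calls only, and the subproblems are solved globally.

## 1 Introduction

We study the problem

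$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),\tag{1}$$

where the components are twice continuously differentiable and possibly nonconvex, and $d$ is large. A point $x_0$ and a positive bound $\Delta\ge f(x_0)-\inf f$ are given. We seek an *$\epsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$. A *call of the oracle* returns the value, gradient and Hessian of one component at one point. As in [4, 6, 16], computation between calls is unrestricted. When the component Hessians are $L$-Lipschitz, the natural scale is

$$T:=\Delta\sqrt L\,\epsilon^{-3/2}.$$

The cubic regularization method (CRM) of Nesterov and Polyak [11] takes $\mathcal O(1+T)$ iterations of $d$ calls each. Subsampled variants, such as [10], make the iterations cheaper. Gonçalves [7] also subsampled the function values and kept the $\mathcal O(\epsilon^{-3/2})$ iteration bound. That bound concerns the subsampled gradient and assumes that the errors in the function values are summable.

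The worst-case complexity of (1) is now known. Deterministic methods need order $dT$ calls [6]. Variance reduction lowers the factor $d$ to $d^{4/5}$ [19] and then to $d^{3/4}$ [18], up to logarithms. Wu et al. [16] proved that the randomized complexity is $\Theta(d+d^{3/4}T)$. The bounds in [12, 20] use gradient smoothness as well, and do not lower the exponent $3/2$.

A better rate must therefore depend on more than $d$ and $T$. The hard components in [6, 16] depend nonlinearly on many directions. In contrast, in the test problem of [7] and in many other applications, each component is a regularizer plus a loss of a single linear predictor. We measure the difference by writing

$$f_i=\psi+g_i,\qquad g_i(x)=\varphi_i(\langle a_i,x\rangle)+\rho_i(x).\tag{2}$$

The regularizer $\psi$, possibly zero, and the unit vectors $a_i$ are known. The functions $\varphi_i$ and $\rho_i$ are unknown. Let $L$ and $L_0$ be Lipschitz constants of $\nabla^2g_i$ and $\nabla^2\rho_i$, respectively, and put

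$$T_0:=\Delta\sqrt{L_0}\,\epsilon^{-3/2},\qquad r:=\dim\operatorname{span}\{a_1,\dots,a_d\}.$$

Every problem covered by [7] has the form (2), with $\psi=0$, $\varphi_i=0$ and $L_0=L$. Linear predictors have $L_0=0$.

Our deterministic variant finds an $\epsilon$-stationary point of $f$ itself with

$$\mathcal O\big(d+d\,T^{2/3}(1+T_0)^{1/3}\big)$$

calls. This is never worse than the bound for the CRM, and it is of smaller order whenever $1+T_0\ll T$. With subsampling and $L_0=0$, the factor $d$ in the second term becomes $d^{5/6}r^{1/6}$, up to logarithms. The table compares the bounds for $L_0=0$, omitting logarithms and an additive $d$.

| Method | Best general bound | Theorem 2.3 | Lower bound (Theorem 3.4) |
|---|---|---|---|
| Deterministic | $d\,\epsilon^{-3/2}$ [6, 11] | $d\,\epsilon^{-1}$ | $d\,\epsilon^{-1}$ |
| Randomized | $d^{3/4}\epsilon^{-3/2}$ [16] | $d^{5/6}r^{1/6}\epsilon^{-1}$ | $d^{5/6}\epsilon^{-1}$ |

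To our knowledge, no dimension-free exponent below $3/2$ was known for nonconvex losses of linear predictors under Hessian smoothness alone.

Several ingredients come from earlier work. Reducing the optimality gap by a global search is due to Vavasis [15]; see also [9]. The gains in those papers depend on the dimension being small. For convex sums, low-dimensional components were exploited in [5]. Our accumulated quadratic terms follow the proof of the Borwein–Preiss variational principle [3], and our estimator is of the multilevel Monte Carlo type [8]. The lower bound uses hidden paths from the theory of local search [1, 2], with a clock coordinate [17] and several scales [14]. It also uses weakly biased tables, as in [13, 16]. Its new step is to hide a path in several dimensions using only unknown functions of one variable.

Section 2 states the method and proves its first-order bound, and Subsection 2.1 treats second-order points. Section 3 contains the lower bounds. Section 4 lists what remains open.

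## 2 Multilevel subsampled regularization method

We first describe a model that approximates $f$ on a whole ball. Its inputs are a center $c$, a radius $R$, an accuracy $\nu$ and a failure probability $\beta\in[0,1)$.

Let $P_i$ be the second-order Taylor polynomial of $g_i$ at $c$, let $P$ be the average of the $P_i$, and define

$$e_i(s):=(g_i-P_i)(c+sa_i),\qquad |s|\le R.$$

Split $[-R,R]$ into $2^l$ equal intervals. On each interval, let $e_{i,l}$ be the second-order Taylor polynomial of $e_i$ at the midpoint. Thus $2^l$ calls determine $e_{i,l}$. Set

$$K:=\max\{1,(LR^3/\nu)^{1/3}\},\qquad \lambda:=r\log(1+12K^3)+\log\frac2\beta,\qquad \mu:=\min\{1,(\lambda/d)^{1/6}\},\tag{3}$$

with $\mu=1$ if $\beta=0$. Let $l_0\le l_1$ be the least nonnegative integers with $2^{l_0}\ge2\mu K$ and $2^{l_1}\ge2K$. For $l_0<l\le l_1$, draw a list $\mathcal G_l$ of $\lceil4^{l_0-l}d\rceil$ indices, all independent and uniform in $\{1,\dots,d\}$.

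The ball of radius $R$ about the origin of $\operatorname{span}\{a_i\}$ contains an $R/(6K^3)$-net with at most $(1+12K^3)^r$ points. Let $\pi(y)$ be a net point nearest to the projection of $y-c$ onto this span, and put $s_i(y):=\langle a_i,\pi(y)\rangle$. The model is

$$M(y):=\psi(y)+P(y)+\frac1d\sum_{i=1}^de_{i,l_0}(s_i(y))+\sum_{l=l_0+1}^{l_1}\frac1{|\mathcal G_l|}\sum_{i\in\mathcal G_l}(e_{i,l}-e_{i,l-1})(s_i(y)).\tag{4}$$

**Algorithm 1.**

**Step 0.** Given $\epsilon>0$ and $\delta\in[0,1)$, set

$$R_0:=\min\Big\{\frac\Delta\epsilon,\ \frac1{56}\sqrt{\frac\epsilon{L_0}}\Big\},\qquad\sigma_0:=\frac{\epsilon}{3R_0},$$

where $1/0=\infty$. For $j\ge0$, set

$$R_j:=4^{-j}R_0,\qquad\sigma_j:=2^{-j}\sigma_0,\qquad\nu_j:=\sigma_jR_j^2/256.$$

Let $J$ be the least positive integer with $LR_J\le\sigma_0$. Set $\beta:=\delta\epsilon R_0/(16J\Delta)$ and $t:=0$.

**Step 1.** Set $y_0:=x_t$ and $j:=0$. Below, $B_j$ is the closed ball of radius $R_j$ about $y_j$, and

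$$Q_j(y):=\sum_{k=0}^j\sigma_k\|y-y_k\|^2.$$

**Step 2.1.** Build the model $M_j$ in (4) with $(c,R,\nu)=(y_j,R_j,\nu_j)$. Find $y_{j+1}\in B_j$ such that

$$(M_j+Q_j)(y_{j+1})\le\inf_{B_j}(M_j+Q_j)+\nu_j/3.\tag{5}$$

**Step 2.2.** If $j=0$ and $\|y_1-y_0\|\ge R_0/2$, set $x_{t+1}:=y_1$ and $t:=t+1$, and return to Step 1. Otherwise set $j:=j+1$, and return to Step 2.1 if $j<J$.

**Step 3.** With $P$ computed at the center $y_J$, output a solution $\bar x$ of

$$\min_{y\in B_J}\ \psi(y)+P(y)+\frac L6\|y-y_J\|^3+Q_J(y).\tag{6}$$

We make three comments. (i) For $\delta=0$, no index is sampled and the method is deterministic. (ii) The errors $\nu_j$ decrease geometrically by construction, so their summability is not a hypothesis. (iii) Unlike the method of [7], Algorithm 1 uses the problem constants. Moreover, (5) is a global nonconvex problem, and we do not claim that it can be solved in polynomial time.

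The analysis rests on two conditions. As noted after (2), the second can always be met with $L_0=L$.

**(A1)** $f_i=\psi+g_i$, where $\psi$ is a known $C^2$ function and each $\nabla^2g_i$ is $L$-Lipschitz, with $L>0$.

**(A2)** Decomposition (2) holds with known unit vectors $a_i$, and each $\nabla^2\rho_i$ is $L_0$-Lipschitz, with $0\le L_0\le L$.

From now on, $\mathcal O(\cdot)$ hides only absolute constants. The first lemma gives the cost and accuracy of the model.

**Lemma 2.1.** *Suppose $4L_0R^3\le\nu$. Building (4) takes $\mathcal O(d+d\mu K)$ calls. With probability at least $1-\beta$,*

$$|M(y)-f(y)|\le\nu/3\qquad\text{whenever }\|y-c\|\le R.\tag{7}$$

*Proof.* The number of calls is at most

$$d+d2^{l_0}+\sum_{l=l_0+1}^{l_1}(4^{l_0-l}d+1)(2^l+2^{l-1})=\mathcal O(d2^{l_0}+2^{l_1}).$$

This is $\mathcal O(d+d\mu K)$, because $d\mu\ge1$. We split the error into four parts and bound each by $\nu/12$.

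First, let $s=\langle a_i,y-c\rangle$. The Taylor remainder of $\varphi_i(\langle a_i,\cdot\rangle)$ about $c$ has the same value at $y$ and at $c+sa_i$. The remainder of $\rho_i$ is at most $L_0R^3/6$ in absolute value at both points. Hence

$$|(g_i-P_i)(y)-e_i(s)|\le L_0R^3/3\le\nu/12.$$

Second, $|e_i'|\le LR^2/2$. Replacing $s$ by $s_i(y)$ therefore changes $e_i$ by at most $LR^3/(12K^3)\le\nu/12$.

Third, $e_i''$ is $L$-Lipschitz, so

$$|e_i-e_{i,l}|\le LR^38^{-l}/6\le\nu K^38^{-l}/6.\tag{8}$$

For $l=l_1$, this is at most $\nu/12$.

It remains to bound the sampling error, which vanishes if $\mu=1$. Suppose $\mu<1$ and fix a net point. The two sums in (4) have total expectation $d^{-1}\sum_ie_{i,l_1}(s_i(y))$. By (8), $|e_{i,l}-e_{i,l-1}|\le\frac32\nu K^38^{-l}$. The squared bounds on the independent summands add up to at most

$$v:=\sum_{l>l_0}\frac94\nu^2K^664^{-l}\,\frac{4^{l-l_0}}d=\frac{3\nu^2K^6}{20\,d\,64^{l_0}}\le\frac{3\nu^2}{1280\lambda}.$$

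By Hoeffding's inequality, the sampling error exceeds $\nu/12$ with probability at most $2\exp(-\nu^2/(288v))\le2e^{-\lambda}$. A union bound over the net completes the proof. ∎

Lemma 2.1 applies to every model in Algorithm 1. Indeed, $4L_0R_j^3\le\nu_j$ is equivalent to $1024L_0R_j\le\sigma_j$. This holds for $j=0$ because $56^2\ge3072$, and $R_j/\sigma_j$ decreases with $j$.

The next lemma describes one outer iteration.

**Lemma 2.2.** *Suppose that all models built at iteration $t$ satisfy (7). Then either $f(x_{t+1})\le f(x_t)-\epsilon R_0/15$, or the method outputs a point with*

$$\|\nabla f(\bar x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2f(\bar x))\ge-2\epsilon/R_0.\tag{9}$$

*Proof.* Let $F_j:=f+Q_j$. By (5) and (7), for every computed $y_{j+1}$ with $j<J$,

$$F_j(y_{j+1})\le F_j(y)+\nu_j\qquad\text{for all }y\in B_j.\tag{10}$$

If $\|y_1-y_0\|\ge R_0/2$, then (10) with $j=0$ and $y=y_0$ gives

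$$f(y_0)-f(y_1)\ge\sigma_0R_0^2/4-\nu_0\ge\sigma_0R_0^2/5=\epsilon R_0/15.$$

Otherwise the method reaches Step 3, and we write $y_{J+1}:=\bar x$. The objective in (6) majorizes $F_J$ and equals it at $y_J$. Together with (10), this yields

$$F_j(y_{j+1})\le F_j(y_j)+\nu_j,\qquad0\le j\le J.\tag{11}$$

We claim that $\|y_{j+1}-y_j\|<R_j/2$ for $0\le j\le J$. This holds for $j=0$. If it holds for $j-1$, then $B_j\subset B_{j-1}$. Since $F_j(y_j)=F_{j-1}(y_j)$, inequalities (11) and (10) give

$$\sigma_j\|y_{j+1}-y_j\|^2\le F_{j-1}(y_j)-F_{j-1}(y_{j+1})+\nu_j\le\nu_{j-1}+\nu_j=33\nu_j<\sigma_jR_j^2/4.$$

This proves the claim.

Thus $\bar x$ lies in every $B_j$ and in the interior of $B_J$. At $\bar x$, the objective in (6) has zero gradient and positive semidefinite Hessian. Using (A1) and $LR_J\le\sigma_0$, we obtain

$$\|\nabla f(\bar x)\|\le LR_J^2+2\sum_{j=0}^J\sigma_jR_j\le\Big(\frac14+\frac{16}7\Big)\sigma_0R_0\le\epsilon$$

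and

$$\lambda_{\min}(\nabla^2f(\bar x))\ge-2LR_J-2\sum_{j=0}^J\sigma_j\ge-6\sigma_0=-2\epsilon/R_0.\qquad∎$$

We can now prove the main result.

**Theorem 2.3** (Oracle-complexity bound for Algorithm 1). *Assume (A1) and (A2).*

*(a) If $\delta=0$, Algorithm 1 outputs a point satisfying (9) after*

$$\mathcal O\big(d+d\,T^{2/3}(1+T_0)^{1/3}\big)\ \text{calls}.$$

*(b) If $\delta\in(0,1)$, let $\Lambda:=r\log(2+T)+\log(1/\delta)$. With probability at least $1-\delta$, it outputs such a point after*

$$\mathcal O\Big(d(1+T_0)\log(2+T)+d^{5/6}\min\{d,\Lambda\}^{1/6}\,T^{2/3}(1+T_0)^{1/3}\Big)\ \text{calls}.$$

*Proof.* Put $\theta:=R_0\sqrt{L/\epsilon}$. Then

$$\frac\Delta{\epsilon R_0}=\frac T\theta=\max\{1,56T_0\}.\tag{12}$$

The first $\lfloor16T/\theta\rfloor$ outer iterations build at most $16JT/\theta$ models. Conditionally on the past, each violates (7) with probability at most $\beta$. Hence all of them satisfy (7) with probability at least $1-\delta$. On this event, Lemma 2.2 allows at most $15T/\theta$ iterations that do not stop. The method therefore outputs a point satisfying (9) within $16T/\theta$ iterations.

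We have $J=\mathcal O(\log(2+\theta))$. For the model $M_j$,

$$K=\max\{1,(768\cdot2^{-j}\theta^2)^{1/3}\}.$$

Let $\bar\mu$ be the largest value of $\mu$ used. Summing the bound of Lemma 2.1 over $j$, and adding $d$ calls for Step 3, shows that one outer iteration costs

$$\mathcal O\big(d\log(2+\theta)+d\bar\mu\,\theta^{2/3}\big).$$

By (12), $(T/\theta)\theta^{2/3}=\mathcal O(T^{2/3}(1+T_0)^{1/3})$.

For (a), use $\bar\mu=1$, $\log(2+\theta)=\mathcal O(1+\theta^{2/3})$ and $T_0\le T^{2/3}T_0^{1/3}$. For (b), the inequalities $\theta\le T$ and $T_0\le T$ imply $\lambda=\mathcal O(\Lambda)$ in (3). Hence $d\bar\mu=\mathcal O(d^{5/6}\min\{d,\Lambda\}^{1/6})$. ∎

**Corollary 2.4.** *Let $f_i(x)=\varphi_i(\langle a_i,x\rangle)+\psi(x)$, where $\psi\in C^2$ and the unit vectors $a_i$ are known, and each $\varphi_i''$ is $L$-Lipschitz. An $\epsilon$-stationary point can be found deterministically with*

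$$\mathcal O\big(d+d\,L^{1/3}\Delta^{2/3}\epsilon^{-1}\big)$$

*calls. It can be found with probability at least $1-\delta$ using*

$$\mathcal O\big(d\log(2+T)+d^{5/6}\Lambda^{1/6}L^{1/3}\Delta^{2/3}\epsilon^{-1}\big)\ \text{calls}.$$

*Proof.* Take $L_0=0$ in Theorem 2.3. ∎

**Remark 2.5.** The method of [16] makes about $1+T/d^{1/4}$ passes over the components. Up to logarithms, Corollary 2.4 needs $1+r^{1/6}(T/d^{1/4})^{2/3}$ passes. Once $T\gg d^{3/4}$, even the deterministic bound is smaller than that of [16], whatever the values of $n$ and $r$. For $L_0=L$ we obtain no gain, and the lower bounds of [6, 16] rule one out.

### 2.1 Second-order complexity

The output of Algorithm 1 already satisfies a curvature condition, since

$$2\epsilon/R_0=\max\{2\epsilon^2/\Delta,\ 112\sqrt{L_0\epsilon}\}.$$

This gives a bound for two independent tolerances.

**Corollary 2.6.** *Assume (A1) and (A2). Given $\epsilon_g,\epsilon_H>0$, run Algorithm 1 with $\delta=0$ and*

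$$\epsilon:=\min\Big\{\epsilon_g,\ \sqrt{\Delta\epsilon_H/2},\ \frac{\epsilon_H^2}{112^2L_0}\Big\}.$$

*Its output satisfies $\|\nabla f(\bar x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(\bar x))\ge-\epsilon_H$. The number of calls is*

$$\mathcal O\left(d+dL^{1/3}\left[\frac{\Delta^{2/3}}{\epsilon_g}+\frac{\Delta^{1/6}}{\epsilon_H^{1/2}}+\frac{\Delta L_0^{1/6}}{\epsilon_g^{3/2}}+\frac{\Delta L_0^{5/3}}{\epsilon_H^{3}}\right]\right).$$

*Proof.* The two guarantees follow from (9). Theorem 2.3(a) bounds the number of calls by

$$\mathcal O\big(d+dL^{1/3}[\Delta^{2/3}\epsilon^{-1}+\Delta L_0^{1/6}\epsilon^{-3/2}]\big).$$

This settles the case $\epsilon=\epsilon_g$. If the second entry attains the minimum, then $T_0\le1/56$, so the first term in brackets dominates. If the third entry attains it, then $T_0\ge1/56$, so the second term dominates up to a constant. Substituting the value of $\epsilon$ finishes both cases. ∎

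For $L_0=L$, this recovers the order $\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}$ of [7, 11]. For linear predictors, the order is $\max\{\epsilon_g^{-1},\epsilon_H^{-1/2}\}$. Theorem 2.3(b), with the same $\epsilon$, gives the subsampled version.

## 3 Lower complexity bounds

We now show that the powers of $d$ and $\epsilon$ in Corollary 2.4 cannot be improved. We first hide a path in one-dimensional tables. We then build a smooth function whose stationary points reveal the end of the path. Finally, we express its unknown part through linear predictors.

Throughout, $m$ is an integer larger than a suitable absolute constant. The symbol $\operatorname{poly}(m)$ denotes a quantity bounded by an absolute power of $m$. Put

$$N:=2^m,\qquad G:=4m,\qquad B:=m+2,\qquad b:=9m^2.$$

There are $G$ tables, each with cells $1,\dots,BN$. A *tuple* consists of one cell from each table. A *dyadic block* is a subset of $\{1,\dots,N\}$ of the form $\{u2^l+1,\dots,(u+1)2^l\}$.

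For each table $j$ and each dyadic block $I$, draw $\xi_{j,I}$ independently and uniformly from $\{1,\dots,|I|\}$. Define

$$Z_j(s):=s+\sum_I\min\{\xi_{j,I},\,|I\cap\{1,\dots,s\}|\},\qquad0\le s\le N.$$

Then $Z(0)=0$ and $1\le Z_j(s)-Z_j(s-1)\le B$. In particular, $Z(1),\dots,Z(N)$ are disjoint tuples. Fill the cells with uniform symbols $V_j(k)\in\mathbb Z/2^b\mathbb Z$, conditioned on

$$\sum_{j=1}^GV_j(Z_j(s))=s,\qquad1\le s\le N.\tag{13}$$

Call $(Z,V)$ *regular* if, for each $s\in\{1,\dots,N\}$, the only tuple with sum $s$ is $Z(s)$. Given $Z$, any set of cells that contains none of the tuples $Z(s)$ carries independent uniform symbols. Hence regularity fails with probability at most $N(BN)^G2^{-b}\le1/10$.

**Lemma 3.1.** *Let each cell be declared free independently, with probability at most $1/8$, and disclose the symbols in the free cells. A procedure then opens at most $N/m^3$ further cells adaptively and names a tuple. If its random seed and the free set are jointly independent of $(Z,V)$, it names $Z(N)$ with probability at most $1/10$.*

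*Proof.* Let the procedure also open the tuple it names, so that it opens at most $q:=N/m^3+G$ cells. A tuple is *complete* once all its cells are free or opened.

The probability that some $Z(s)$ is entirely free is at most $N8^{-G}$. By Hoeffding's inequality, except with probability $G(BN)^2e^{-m^2/32}$, at most a quarter of the cells are free in every interval of length at least $m^2$. We discard both exceptional events.

Generate the symbols as they are revealed. Each cell receives an independent uniform symbol drawn in advance, unless it completes some $Z(s)$, in which case (13) determines its symbol. This produces the correct distribution. Let *run $s$* be the run in which the exception is applied only to $Z(1),\dots,Z(s)$. It depends on the path only through these tuples. The actual run is run $N$.

Fix $s<s'$ and $l$ with $2^{l+1}\le s'-s<2^{l+2}$ and $2^l\ge m^2$. Consider the windows

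$$\mathcal W_j(s,l):=\big(Z_j(s),\ Z_j(s)+B2^{l+2}\big],\qquad1\le j\le G.$$

For $k\le q$, let $\mathcal C$ be the set of the first $k$ cells chosen in run $s$. Call $(s,s',k)$ *bad* if every window contains at most $2^l/4$ cells of $\mathcal C$, and yet every cell of $Z(s')$ is free or belongs to $\mathcal C$.

Choose a dyadic block $I\subset\{s+1,\dots,s'\}$ of length $2^l$. Condition on the seed, the free set, the symbols drawn in advance, and all path variables except $\xi_{1,I},\dots,\xi_{G,I}$. This fixes $\mathcal C$ and the windows. The positions $Z_j(s')$ remain independent, each uniform on an interval of $2^l$ cells inside its window. At most half of that interval is free or in $\mathcal C$ when the window condition holds. So the triple is bad, outside the discarded events, with probability at most $2^{-G}$. A union bound over at most $N^3$ triples costs $1/N$. The three exceptional probabilities add up to less than $1/10$.

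Suppose that no exceptional event occurs and that $Z(N)$ becomes complete. During the actual run, the largest index of a complete path tuple takes values $0=s_0<s_1<\dots<s_e=N$, with $e\le q$. The actual run agrees with run $s_u$ up to and including the choice of the cell that completes $Z(s_{u+1})$.

The jumps $s_{u+1}-s_u$ shorter than $4m^2$ have total length at most $4m^2q$. Any other jump has length in $[2^{l+1},2^{l+2})$ for some $l<m$ with $2^l\ge m^2$. Since no triple is bad, some window $\mathcal W_j(s_u,l)$ contains more than $2^l/4$ opened cells.

For fixed $l$, the starting positions $Z_j(s_u)$ of these jumps are at least $2^{l+1}$ apart. Each cell therefore lies in at most $2B$ of their windows. Thus there are at most $8Bq/2^l$ such jumps, of total length at most $32Bq$. Summing over $l$ gives

$$N\le(4m^2+32Bm)\,q,$$

which is false for large $m$. ∎

We next turn the path into a smooth trench. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$, vanishes on $[1,\infty)$, and has $\chi'<0$ in between. Define $\gamma(\tau):=0$ for $\tau\le1$, $\gamma(\tau):=Z(N)$ for $\tau\ge N+1$, and

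$$\gamma(\tau):=\chi(\tau-s)Z(s-1)+(1-\chi(\tau-s))Z(s),\qquad\tau\in[s,s+1],\quad1\le s\le N.$$

Put $\alpha(\tau):=2\int_{-\infty}^\tau(1-\chi)$ and $D(\tau):=\alpha(\tau)-\alpha(\tau-N-1)$. For $(\tau,z)\in\mathbb R\times\mathbb R^G$, let

$$\Gamma(\tau,z):=-\tau+\alpha(\tau)+m^{-2}\sqrt{1+\|z\|^2},\qquad\Theta_Z(\tau,z):=D(\tau)\,\chi\big(4\|z-\gamma(\tau)\|^2\big).$$

We have $0\le D\le2(N+1)$ and $\Gamma-D\ge-(N+2)$. The function $\Theta_Z$ and its derivatives up to order three are bounded by $N\operatorname{poly}(m)$.

**Lemma 3.2.** *If $\|\nabla(\Gamma-\Theta_Z)(\tau,z)\|<m^{-3}$, then $\|z-Z(N)\|<1/2$.*

*Proof.* If $\tau\ge N+1$ and $\|z-Z(N)\|\ge1/2$, the derivative in $\tau$ equals $1$. For $\tau\le N+1$, write $\bar\chi:=\chi(4\|z-\gamma(\tau)\|^2)$, so that

$$\Gamma-\Theta_Z=-\tau+\alpha(\tau)(1-\bar\chi)+m^{-2}\sqrt{1+\|z\|^2}.$$

Let $\tau\le1$. If $\|z\|\le1/4$, the derivative in $\tau$ equals $-1$. Otherwise, the derivative in the direction $z/\|z\|$ is at least $m^{-2}/5$.

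Let $1\le\tau\le N+1$. Since $\|\gamma'\|=\mathcal O(m^{3/2})$, the derivative along $(1,\gamma'(\tau))$ equals $1-2\bar\chi+\mathcal O(m^{-1/2})$. If $\bar\chi\notin[1/4,3/4]$, the gradient norm is therefore at least a constant times $m^{-3/2}$. If $\bar\chi\in[1/4,3/4]$, then $\alpha(\tau)\|\nabla_z\bar\chi\|$ is at least an absolute positive constant, while the last term contributes at most $m^{-2}$. In every case the gradient norm is at least $m^{-3}$. ∎

The next lemma gives the required structure. A *ridge function* is a function of one linear form. Write each symbol as $b$ signs, called *bits*, and put $W:=B+3$. A *head* consists of a table, a residue class modulo $10W$, and a bit position. There are $H:=10WGb$ heads. For a head $h$, let $j(h)$ be its table, $\mathcal K_h$ the set of cells in its residue class, and $v_h(k)\in\{-1,1\}$ the corresponding bit of cell $k$.

Fix a smooth $\Phi$ supported in $(-4,4)$, with $\Phi(x)=x$ on $[-3,3]$. Fix also $\eta>0$ with $\eta\max\{2,\|\Phi'\|_\infty,2\|\Phi''\|_\infty\}\le1$, and define

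$$S(x,u):=\frac{\Phi(x+\eta u)-\Phi(x-\eta u)}{2\eta}.$$

**Lemma 3.3.** *There are a smooth function $\Psi$ on $\mathbb R^{1+G+H}$ and a positive number $A\le N\operatorname{poly}(m)$, both independent of $(Z,V)$, with the following properties. The third derivative of $\Psi$ is bounded by $N\operatorname{poly}(m)$. The function*

$$F(\tau,z,u):=\Psi(\tau,z,u)-A\sum_h\sum_{k\in\mathcal K_h}v_h(k)\,S\Big(\frac{z_{j(h)}-k}W,\,u_h\Big)\tag{14}$$

*satisfies $F(0)-\inf F\le N\operatorname{poly}(m)$. If $(Z,V)$ is regular and $\|\nabla F(\tau,z,u)\|<m^{-3}/(1+H)$, then $\|z-Z(N)\|<1/2$.*

Each head contributes two ridge functions to (14), with linear forms $z_{j(h)}/W\pm\eta u_h$.

*Proof.* We first make the variables $u_h$ reproduce the nearby bits. Let

$$\omega(x):=-\min_u\{u^2/2-S(x,u)\}.$$

The function being minimized is $1/2$-strongly convex, and its minimizer satisfies $|u|\le\|\Phi'\|_\infty\le1/\eta$. Hence $\omega$ is smooth and vanishes for $|x|\ge5$. Since $S$ is odd in $u$, replacing $S$ by $-S$ leaves $\omega$ unchanged. For scalars $\zeta$ and $u$, set

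$$E_h(\zeta,u):=\frac{u^2}2+\sum_{k\in\mathcal K_h}\Big[\omega\Big(\frac{\zeta-k}W\Big)-v_h(k)\,S\Big(\frac{\zeta-k}W,u\Big)\Big].$$

The translates of $\Phi$ in this sum have disjoint supports. Thus $E_h(\zeta,\cdot)$ is also $1/2$-strongly convex, and its minimizer $u_h^*(\zeta)$ satisfies $|u_h^*|\le1/\eta$. For $|u|\le1/\eta$, only a cell with $|\zeta-k|<5W$ contributes, and there is at most one such cell. Consequently,

$$\min_uE_h(\zeta,u)=0\ \text{ for all }\zeta,\qquad u_h^*(\zeta)=v_h(k)\ \text{ if }k\in\mathcal K_h\text{ and }|\zeta-k|\le2W.\tag{15}$$

The first identity implies $\partial_\zeta E_h(\zeta,u_h^*)=0$. Also, $|\partial_u\partial_\zeta E_h|\le\|\Phi''\|_\infty/W\le1/2$. Therefore

$$|\partial_\zeta E_h|\le\tfrac12|u-u_h^*|\le|\partial_uE_h|.\tag{16}$$

We next recover the trench from the variables $u_h$ by a known function. Let $\kappa\in\mathbb Z^G$ and $\varsigma\in\{-1,1\}^H$. Call a regular pair $(Z,V)$ *compatible* with $(\kappa,\varsigma)$ if $v_h(k)=\varsigma_h$ whenever $k\in\mathcal K_h$ and $|k-\kappa_{j(h)}|\le W$. For each $(\kappa,\varsigma)$, fix one compatible pair $(\hat Z,\hat V)$ and put $\Theta_{\kappa,\varsigma}:=\Theta_{\hat Z}$. If there is none, put $\Theta_{\kappa,\varsigma}:=0$.

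Take a smooth $\vartheta\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. Take smooth $\vartheta_1,\vartheta_{-1}\ge0$ that sum to $1$, with $\vartheta_{\pm1}(u)=1$ for $\pm u\ge1/2$. Define

$$\Theta(\tau,z,u):=\sum_{\kappa,\varsigma}\Theta_{\kappa,\varsigma}(\tau,z)\prod_j\vartheta(z_j-\kappa_j)\prod_h\vartheta_{\varsigma_h}(u_h).$$

This function is independent of $(Z,V)$, and $0\le\Theta\le D$. A partial derivative of order at most three acts on at most three of the weight factors, and the other factors sum to $1$. These derivatives are therefore bounded by $N\operatorname{poly}(m)$.

We claim that, for a regular pair,

$$\Theta(\tau,z,u)=\Theta_Z(\tau,z)\quad\text{if }|u_h-u_h^*(z_{j(h)})|<1/2\text{ for all }h.\tag{17}$$

Consider a term of nonzero weight. Then $\|z-\kappa\|_\infty<1$, and (15) shows that $(Z,V)$ is compatible with $(\kappa,\varsigma)$. Hence $V$ and $\hat V$ agree on all cells within distance $W$ of $\kappa$.

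Suppose $\Theta_Z(\tau,z)\ne0$. The one or two path points that define $\gamma(\tau)$ then lie within $B+2$ of $\kappa$ in each coordinate. Those of positive index have the same sums under $\hat V$ as under $V$. By regularity, they are the corresponding points of $\hat Z$, and both paths start at $0$. Thus $\Theta_{\hat Z}(\tau,z)=\Theta_Z(\tau,z)$. The same argument applies with the two pairs exchanged, which proves (17).

Finally, set $A:=5(1+\max_h\sup|\partial_{u_h}\Theta|)$ and

$$F:=\Gamma-\Theta+A\sum_hE_h(z_{j(h)},u_h).$$

This has the form (14), with the stated bound on $\Psi$. Moreover, $F\ge\Gamma-D\ge-(N+2)$ and $F(0)\le N\operatorname{poly}(m)$.

If $\|\nabla F\|\le1$, the choice of $A$ gives $|\partial_uE_h|\le1/5$ for all $h$. By (16), $|u_h-u_h^*|\le2/5$, so (17) holds in a neighborhood of the point. There, $\partial_{u_h}F=A\,\partial_uE_h$. Applying (16) once more gives

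$$\|\nabla(\Gamma-\Theta_Z)\|\le\|\nabla F\|+\sum_h|\partial_{u_h}F|\le(1+H)\|\nabla F\|.$$

Lemma 3.2 completes the proof. ∎

It remains to distribute the bits among the components and to rescale.

**Theorem 3.4** (Lower bounds for linear predictors). *There is an absolute constant $C$ such that the following holds whenever $T\ge Cd^{1/4}$ and $d\ge(\log T)^C$. For each of (a) and (b), there are a dimension $n\le(\log T)^C$, unit vectors $a_i$ and a smooth $\psi$, all known to the method. Consider the problems $f_i=\varphi_i(\langle a_i,\cdot\rangle)+\psi$ for which all $\varphi_i''$ and $\nabla^2f_i$ are $L$-Lipschitz and $f(0)-\inf f\le\Delta$.*

*(a) A deterministic method that finds an $\epsilon$-stationary point of every such problem needs a budget of at least $d\,T^{2/3}/(\log T)^C$ calls.*

*(b) A randomized method that does so with probability at least $2/3$ needs a budget of at least $d^{5/6}T^{2/3}/(\log T)^C$ calls.*

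*Proof.* We choose $m\le\log_2T$ at the end. Put $p:=2\lfloor d/(4H)\rfloor$ and $w:=\lfloor\sqrt p/(16b)\rfloor$. The hypothesis on $d$ ensures that $w\ge1$.

Assign $p$ components to each of the $2H$ ridge functions in (14), and give the remaining components zero loss. Represent each bit by a *column* of $p$ real numbers whose sum is that bit. The $i$-th component assigned to a ridge function is that function with each bit replaced by $d$ times the $i$-th entry of its column. With regularizer $\Psi$, the average of the components is exactly $F$. Because the supports are disjoint, a call depends on at most one entry of one column.

Consider a method that makes at most $pN/(8m^3)$ calls. We show that it cannot reliably reach the gradient threshold of Lemma 3.3.

*Deterministic methods.* In a column with bit $v$, answer the first $p/2$ distinct entries requested with $0$ and the others with $2v/p$. After the run, complete each column so that it has exactly $p/2$ zeros. For every $V$, this defines a fixed instance on which the method makes the same run.

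The run can be simulated by opening a cell only when more than $p/2$ entries of one of its columns are requested. At most $N/m^3$ cells are opened. By Lemma 3.1, with no free cells, there is a regular pair for which rounding the $z$-part of the output does not give $Z(N)$. The method fails on that instance.

*Randomized methods.* Let the column with bit $v$ be a uniformly random arrangement of $p/2+vw$ entries $1/(2w)$ and $p/2-vw$ entries $-1/(2w)$. By exchangeability, the law of the interaction is unchanged if the $k$-th distinct entry requested from a column is answered with its $k$-th entry.

Compare the laws of the first $\lfloor p/8\rfloor$ entries for $v=1$ and $v=-1$. Given the earlier entries, the two probabilities of a positive entry lie in $[1/4,3/4]$ and differ by at most $3w/p$. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. The chain rule therefore bounds the total divergence by $6w^2/p$. By Pinsker's inequality, the total variation distance is at most $2w/\sqrt p\le1/(8b)$.

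For each bit, independently, draw a pair of columns, one for each sign, whose first $\lfloor p/8\rfloor$ entries agree with probability at least $1-1/(8b)$. Draw these pairs independently of $(Z,V)$. Declare a cell free if one of its $b$ pairs disagrees on these entries.

A simulator that knows the pairs needs to open a non-free cell only when more than $p/8$ entries of one of its columns are requested. It opens at most $N/m^3$ cells. By Lemmas 3.1 and 3.3 and the bound on irregular pairs, the method succeeds with probability at most $1/5$. Hence it succeeds with probability at most $1/5$ on some fixed instance.

*Scaling.* Let $\Xi:=1$ in case (a) and $\Xi:=\sqrt d$ in case (b). In both cases, $d$ times any column entry is at most $\Xi\operatorname{poly}(m)$ in absolute value. So there is $\Pi=m^{C_1}$, with $C_1$ absolute, such that:

- the losses and the components have third derivatives bounded by $\Xi N\Pi$;
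- the initial gap is at most $N\Pi$;
- $1/\Pi$ is below the gradient threshold of Lemma 3.3.

Replace each function $\phi$ in the construction by $x\mapsto\Pi\epsilon\varrho\,\phi(x/\varrho)$, where $\varrho:=\Pi\sqrt{\Xi N\epsilon/L}$. The third derivatives are now bounded by $L$, and $\epsilon$-stationarity corresponds to $\|\nabla F\|\le1/\Pi$. The gap is at most

$$\Pi^3\,\Xi^{1/2}N^{3/2}\epsilon^{3/2}/\sqrt L,$$

which does not exceed $\Delta$ provided that

$$2^mm^{2C_1}\le T^{2/3}\,\Xi^{-1/3}.$$

Take the largest such $m$. It is at most $\log_2T$, and it exceeds the required absolute constant because $T\ge Cd^{1/4}$. By maximality, $N\ge T^{2/3}\Xi^{-1/3}/\operatorname{poly}(m)$. The budget must therefore exceed

$$\frac{pN}{8m^3}\ge\frac{d\,\Xi^{-1/3}T^{2/3}}{\operatorname{poly}(m)}.$$

Since $n=1+G+H=\operatorname{poly}(m)$, both statements follow. ∎

## 4 Final remarks

For regularized losses of linear predictors, the oracle complexity of (1) has exponent $1$ in $1/\epsilon$, rather than $3/2$. In the range of Theorem 3.4, the deterministic bound of Corollary 2.4 is optimal up to logarithms. At fixed confidence, the randomized bound is optimal up to logarithms and the factor $r^{1/6}$. Theorem 2.3 connects these rates with the usual one for general components.

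Several questions remain. We have not shown that the factor $r^{1/6}$, the bounds for $0<L_0<L$, or the exponent $1/2$ of $\epsilon_H$ are sharp. The lower bounds use a specially built nonconvex regularizer, so a faster rate for quadratic $\psi$ is not excluded. Finally, the savings are in oracle calls, and we do not know whether they can be obtained with polynomial work between calls.
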